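# A Short Proof of Global Convergence and Complexity for Two Levenberg–Marquardt Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the global convergence and complexity theorems of Ahookhosh, Fleming and Vuong for their Levenberg–Marquardt line search and trust-region methods. A rejected step is followed only until the Armijo inequality first becomes an equality. This segment lies in the initial level set, so no Taylor remainder has to be estimated. The trust-region test is itself an Armijo test, so one lemma serves both methods. For the line search method, we recover the original bound and then remove a dependence on the accuracy $\varepsilon$ from its constant. For the trust-region method, we obtain $\mathcal O(\varepsilon^{-2})$ iterations and function evaluations, except in one parameter regime. There the original bound is false, and we prove the sharp order $\varepsilon^{-2}\log\varepsilon^{-1}$.

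## 1 Introduction

Let $h:\mathbb R^m\to\mathbb R^n$ be continuously differentiable, with a nonempty set of zeros $\Omega$. We are concerned with the nonlinear system and the merit function

$$h(x)=0,\qquad \psi(x):=\tfrac12\|h(x)\|^2. \tag{1}$$

We write $\nabla h(x)\in\mathbb R^{m\times n}$ for the transposed Jacobian, so that $\nabla\psi=\nabla h\,h$. The mapping $h$ is *Hölder metrically subregular* of order $\delta\in\,]0,1]$ at a zero $x^*$ if, for some $\beta>0$,

$$\beta\operatorname{dist}(x,\Omega)\le\|h(x)\|^\delta\quad\text{for all $x$ near $x^*$}. \tag{2}$$

For $\mu>0$, the *Levenberg–Marquardt direction* at $x$ minimises $\phi(d):=\|h(x)+\nabla h(x)^Td\|^2+\mu\|d\|^2$, i.e., it solves

$$\big(\nabla h(x)\nabla h(x)^T+\mu I\big)d=-\nabla\psi(x). \tag{3}$$

Along a sequence $\{x_k\}$, set $h_k:=h(x_k)$, $\psi_k:=\psi(x_k)$ and $g_k:=\nabla\psi(x_k)$. Local convergence was studied in [14] for $\delta=1$ and $\mu_k=\|h_k\|^2$, and in [1] under (2) for

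$$\mu_k:=\xi_k\|h_k\|^\eta+\omega_k\|g_k\|^\eta. \tag{4}$$

Here the nonnegative weights $\xi_k\in[\xi_{\min},\xi_{\max}]$ and $\omega_k\in[\omega_{\min},\omega_{\max}]$ satisfy $\xi_{\min}+\omega_{\min}>0$. The usual range of the exponent is $\eta\in\,]0,4\delta[$; we allow any $\eta>0$.

Ahookhosh, Fleming and Vuong [2] globalised this scheme by a *line search* (LMLS) and by a *trust-region* technique (LMTR). Both methods compare trial values with the *nonmonotone term*

$$D_0:=\psi_0,\qquad D_{k+1}:=(1-\theta_k)\psi_{k+1}+\theta_kD_k,\qquad 0\le\theta_k\le\theta_{\max}<1; \tag{5}$$

cf. [8, 15].

Complexity bounds of order $\varepsilon^{-2}$ are known for several monotone Levenberg–Marquardt methods; see [10, 13, 16], and [4] for a bound with a logarithmic factor. Marumo, Okuno and Takeda [10] give a particularly economical analysis: $\frac12\phi$ majorises $\psi$ at the step once $\mu\ge L\|h(x)\|$, where $L$ is a Lipschitz constant of $\nabla h$. Their method is designed around this inequality, which (4) need not satisfy. An inexact relative of LMTR is analysed in [12].

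### 1.1 Motivation and contribution

The main result of [2] is the global convergence and the $\mathcal O(\varepsilon^{-2})$ complexity of LMLS and LMTR. It is stated there as Theorems 2.2, 2.3, 3.2 and 3.3. Its proof treats the methods separately, expanding $\|h(x+\alpha d)\|^2$ with an integral remainder and bounding every term.

We replace these estimates by the one-variable Lemma 2.1, which needs neither a majorisation nor information outside the level set. The rest is a telescoping sum and, for LMTR, a short induction. The statements of [2] are matched as follows.

- **Global convergence** is proved for all admissible parameters (Theorems 2.3 and 3.2).
- **The complexity bound for LMLS** is proved with a constant at least as good (Theorem 2.4). That constant depends on $\varepsilon$, as it does in [2]. Theorem 2.5 is an addition that removes the dependence.
- **The complexity bound for LMTR** is proved in Theorem 3.3, with two necessary corrections. The printed constant must be changed, and a logarithmic factor is needed if $\xi_{\min}=0<\xi_{\max}$.
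- **The local rates** of [2, Theorem 3.7] follow in a few more lines (Theorem 3.4).

Several ingredients are classical. First-crossing arguments for step-size rules can be found in [11, Chapter 14]. The constant $M$ below and the role of $L\|h(x)\|$ appear in [10]. Telescoping $D_k$ comes from [7, 15], and the count of rejected trials from [5]. Comparing $\phi$ with its value at a nearest zero comes from [14], and the final step of Theorem 3.4 from [3]. For other analyses of gradient-scaled parameters, see [6, 16]. We have not found Proposition 3.1 (ii), Theorem 2.5 or the examples in the literature. No result of [2] is used, and of the general theory we need only elementary calculus; see, e.g., [9].

Section 2 treats LMLS and Section 3 treats LMTR. Section 4 contains examples justifying the restrictions, and Section 5 concludes.

## 2 Levenberg–Marquardt line search method

> **Algorithm 1 (LMLS).** Input: $x_0$, $\overline\alpha>0$ and $\rho,\sigma\in\,]0,1[$. For $k=0,1,\dots$, while $g_k\ne0$:
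>
> 1. Solve (3) at $x_k$ with $\mu=\mu_k$ to obtain $d_k$.
> 2. Find the least integer $\ell_k\ge0$ such that $\alpha_k:=\rho^{\ell_k}\overline\alpha$ satisfies $\psi(x_k+\alpha_kd_k)\le D_k+\sigma\alpha_kg_k^Td_k$.
> 3. Set $x_{k+1}:=x_k+\alpha_kd_k$ and update (4) and (5).

For either method, $N_i(\varepsilon)$ and $N_f(\varepsilon)$ count the iterations and the trial points, accepted or not, before the first $k$ with $\|g_k\|\le\varepsilon$. Each iteration needs one new gradient. A tolerance test as in [2] only truncates the sequence, and our bounds also apply to truncated runs.

We use the assumptions of [2]:

- **(A1)** $h$ satisfies (2) at $x^*$.
- **(A2)** $\mathcal L(x_0):=\{x\mid\psi(x)\le\psi_0\}$ is bounded.
- **(A3)** $\nabla h$ is Lipschitz continuous with constant $L$.

Assumptions (A2) and (A3) hold throughout, while (A1) is needed only where it is mentioned. Let $L_0>0$ bound $\|\nabla h\|$ on the convex hull of $\mathcal L(x_0)$; in this section a bound on $\mathcal L(x_0)$ is enough. Set $M:=L_0^2+L\|h_0\|$.

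We record three elementary facts. First,

$$\nabla\psi(y)-\nabla\psi(x)=\big(\nabla h(y)-\nabla h(x)\big)h(y)+\nabla h(x)\big(h(y)-h(x)\big). \tag{6}$$

Second, for $x\in\mathcal L(x_0)$, the matrix in (3) is positive definite with norm at most $L_0^2+\mu$. Hence

$$\Delta:=-\nabla\psi(x)^Td=\|\nabla h(x)^Td\|^2+\mu\|d\|^2\ \ge\ \frac{\|\nabla\psi(x)\|^2}{L_0^2+\mu}. \tag{7}$$

Third, for $x_k\in\mathcal L(x_0)$ we have $\|g_k\|\le L_0\|h_k\|$, so

$$\gamma\|g_k\|^\eta\le\nu_k:=\xi_{\min}\|h_k\|^\eta+\omega_{\min}\|g_k\|^\eta\le\mu_k\le\overline\mu, \tag{8}$$

where $\gamma:=\xi_{\min}L_0^{-\eta}+\omega_{\min}>0$ and $\overline\mu:=(\xi_{\max}+\omega_{\max}L_0^\eta)\|h_0\|^\eta$.

The following lemma controls the inner loops of both methods.

**Lemma 2.1.** *Let $x\in\mathcal L(x_0)$ be nonstationary and let $d$ solve (3). If $\psi(x+\alpha d)>\psi(x)-\sigma\alpha\Delta$ for some $\alpha>0$ and $\sigma\in\,]0,1[$, then*

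$$2(1-\sigma)\Delta<\alpha K,\qquad K:=L\|h(x)\|\|d\|^2+L_0\|d\|\|\nabla h(x)^Td\|.$$

*In particular, $2(1-\sigma)\mu<\alpha M$.*

*Proof.* Let $\chi(t):=\psi(x+td)-\psi(x)+\sigma t\Delta$. Since $\chi(0)=0$, $\chi'(0)=-(1-\sigma)\Delta<0$ and $\chi(\alpha)>0$, there is a first zero $t_0\in\,]0,\alpha[$. On $[0,t_0]$ we have $\chi\le0$, so $\|h(x+td)\|\le\|h(x)\|$ and the segment lies in $\mathcal L(x_0)$. There, (6) gives $\chi'(t)\le\chi'(0)+tK$. Integrating,

$$0=\chi(t_0)\le-(1-\sigma)\Delta t_0+\tfrac12Kt_0^2,$$

which proves the first claim. The second follows from $K\le M\|d\|^2\le M\Delta/\mu$. ∎

Nonmonotonicity enters through the next observation.

**Lemma 2.2.** *As long as the steps satisfy $\psi_{k+1}\le D_k$, we have $\psi_{k+1}\le D_{k+1}\le D_k\le\psi_0$ and*

$$\sum_k(D_k-\psi_{k+1})\le\frac{\psi_0}{1-\theta_{\max}}.$$

*If the sequence is infinite, $\{D_k\}$ and $\{\psi_k\}$ converge to the same limit.*

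*Proof.* By (5), $D_{k+1}$ lies between $\psi_{k+1}$ and $D_k$, and

$$D_k-D_{k+1}\ge(1-\theta_{\max})(D_k-\psi_{k+1}). \tag{9}$$

Summing (9) gives the bound. In the infinite case, $\{D_k\}$ is nonincreasing and nonnegative, and $D_k-\psi_{k+1}\to0$. ∎

We can now prove global convergence. Set

$$c_1:=(L_0^2+\overline\mu)^{-1},\qquad a(\mu):=\min\{\overline\alpha,\ 2\rho(1-\sigma)\mu/M\}.$$

**Theorem 2.3.** *LMLS is well defined and its iterates lie in $\mathcal L(x_0)$. Moreover:*

*(i) $g_k^Td_k\le-c_1\|g_k\|^2$ and $\alpha_k\ge a(\mu_k)$;*

*(ii) either LMLS stops at a stationary point, or $\lim D_k=\lim\psi_k$ and $g_k\to0$, so that every accumulation point is stationary.*

*Proof.* Suppose that $\psi_k\le D_k\le\psi_0$, which holds for $k=0$. By Lemma 2.1, every rejected step-size exceeds $2(1-\sigma)\mu_k/M$. Backtracking therefore stops with $\alpha_k\ge a(\mu_k)$, and (7) and (8) complete Assertion (i). Thus $D_k-\psi_{k+1}\ge\sigma c_1a(\mu_k)\|g_k\|^2$. Lemma 2.2 continues the induction, gives the common limit, and yields

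$$\sum_ka(\mu_k)\|g_k\|^2\le\frac{\psi_0}{\sigma c_1(1-\theta_{\max})}. \tag{10}$$

Since $\mu_k\ge\gamma\|g_k\|^\eta$, the terms can tend to zero only if $g_k\to0$. ∎

The same sum gives the complexity.

**Theorem 2.4.** *Let $\mu>0$ satisfy $\mu_k\ge\mu$ for $k<N_i(\varepsilon)$, e.g., $\mu=\gamma\varepsilon^\eta$. With $\widehat\alpha:=a(\mu)$ and $c_2:=c_1\sigma\widehat\alpha(1-\theta_{\max})$,*

$$N_i(\varepsilon)\le c_2^{-1}\psi_0\,\varepsilon^{-2},\qquad N_f(\varepsilon)\le N_i(\varepsilon)\Big(1+\frac{\log\widehat\alpha-\log\overline\alpha}{\log\rho}\Big).$$

*Proof.* For $k<N_i(\varepsilon)$, the $k$th term of (10) exceeds $\widehat\alpha\varepsilon^2$, and $\rho^{\ell_k}\overline\alpha\ge\widehat\alpha$. ∎

This contains [2, Theorem 2.3], whose count of evaluations omits the accepted trials. The step-size bound used there is $\rho(1-\sigma)\mu^2/(\vartheta(L_0^2+\mu))$, tacitly taken to be at most $\overline\alpha$. Its constant $\vartheta$ is at least $M/2$, so it does not exceed $a(\mu)$.

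In [2], one takes $\mu\in\,]0,\xi_{\min}\varepsilon^\eta[$, and $\vartheta$ grows like $\mu^{-2}$. The iteration bound there is thus of order $\varepsilon^{-2-4\eta}$, while Theorem 2.4 gives $\varepsilon^{-2-\eta}$. The sharper half of Lemma 2.1 yields a true $\mathcal O(\varepsilon^{-2})$ bound.

**Theorem 2.5.** *Let $\xi_{\min}>0$, and suppose that either*

*(a) $\eta<3$; or*

*(b) $\eta\le4\delta$ and (A1) holds at every $x^*\in\Omega$.*

*Then $\sum_k(1+\ell_k)\|g_k\|^2\le C$ for a constant $C$, and hence $N_i(\varepsilon)\le N_f(\varepsilon)\le C\varepsilon^{-2}$. In case (a), $C$ depends only on $L$, $L_0$, $\psi_0$ and the parameters of the method.*

*Proof.* Below, $c$ and $C$ are positive constants independent of $k$, and $\Delta_k$, $\phi_k$ refer to $x_k$ and $\mu_k$. We use $\mu_k\ge\xi_{\min}\|h_k\|^\eta$ and $\|h_k\|\le\|h_0\|$ freely. We first show that, for some $\zeta\in[2,3[$,

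$$\|d_k\|^2\le C\|h_k\|^{-\zeta}\Delta_k. \tag{11}$$

In case (a), this follows from (7) with $\zeta=\max\{2,\eta\}$.

In case (b), compactness gives $\operatorname{dist}(x,\Omega)\le C\|h(x)\|^\delta$ on all of $\mathcal L(x_0)$. If $x_k+u$ is a nearest zero, (A3) gives $\|h_k+\nabla h(x_k)^Tu\|\le\frac L2\|u\|^2$. Therefore

$$\phi_k(d_k)\le\phi_k(u)\le C\|h_k\|^{4\delta}+C\mu_k\le C\mu_k.$$

Now $\|h_k\|^2=\phi_k(d_k)+\Delta_k$, and both summands are at least $\mu_k\|d_k\|^2$. Hence $\|h_k\|^2\|d_k\|^2\le2\phi_k(d_k)\Delta_k/\mu_k\le C\Delta_k$, which is (11) with $\zeta=2$.

By (7), (11) and $\zeta\ge2$, the quantity $K$ of Lemma 2.1 is at most $C\|h_k\|^{1-\zeta}\Delta_k$. Thus $\alpha_k\ge c\,\psi_k^{1-2s}$ with $s:=(3-\zeta)/4\in\,]0,\frac14]$. Consequently,

$$1+\ell_k\le C\psi_k^{-s},\qquad D_k-\psi_{k+1}\ge b_k\psi_k,\qquad b_k:=c\,\psi_k^{-2s}\|g_k\|^2.$$

Since $\|g_k\|^2\le2L_0^2\psi_k$, we may take $c$ so small that $b_k\le1$. Set $D_{-1}:=D_0$. Two applications of (9) give

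$$D_{k-1}-D_{k+1}\ge(1-\theta_{\max})(D_{k-1}-\psi_k+b_k\psi_k)\ge(1-\theta_{\max})\,b_kD_{k-1}.$$

By the concavity of $t\mapsto t^s$ and $D_{k-1}\ge\psi_k$,

$$D_{k-1}^s-D_{k+1}^s\ge s(1-\theta_{\max})\,b_k\psi_k^s\ge c\,(1+\ell_k)\|g_k\|^2.$$

The left-hand sides sum to at most $2\psi_0^s$. ∎

## 3 Levenberg–Marquardt trust-region method

Let $q_k(d):=\frac12\|h_k+\nabla h(x_k)^Td\|^2$. The second method adjusts a multiplier $\lambda$ in place of a step-size.

> **Algorithm 2 (LMTR).** Input: $x_0$, $\mu_{\min}>0$, $0<\rho_2<1<\rho_1$ and $0<\upsilon_1<\upsilon_2<1$. Set $\lambda:=1$. For $k=0,1,\dots$, while $g_k\ne0$:
>
> 1. Solve (3) at $x_k$ with $\widehat\mu:=\max\{\mu_{\min},\lambda\mu_k\}$ to obtain $d$, and set $\widehat r:=\dfrac{D_k-\psi(x_k+d)}{q_k(0)-q_k(d)}$.
> 2. If $\widehat r<\upsilon_1$, reject $d$, multiply $\lambda$ by $\rho_1$ and return to Step 1.
> 3. Denote the accepted values by $\lambda_k,\widehat\mu_k,d_k$, and set $x_{k+1}:=x_k+d_k$.
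> 4. If $\widehat r\ge\upsilon_2$, multiply $\lambda$ by $\rho_2$. Update (4) and (5).

Step 2 follows the text and the proofs of [2], in which each rejection multiplies $\lambda$ by $\rho_1$.

By (7), every trial direction satisfies

$$q_k(0)-q_k(d)=\Delta-\tfrac12\|\nabla h(x_k)^Td\|^2\in[\tfrac12\Delta,\ \Delta]. \tag{12}$$

The ratio test is therefore an Armijo test with step-size one. Fix $T\ge\max\{\mu_{\min},\,M/(2(1-\upsilon_2))\}$ so large that $\rho_2(1+M/T)^\eta\le1$, and set

$$\tau:=\max\big\{\overline\mu,\ \rho_1T,\ (1+M/\mu_{\min})^\eta\,T\big\}.$$

**Proposition 3.1.** *LMTR is well defined and its iterates lie in $\mathcal L(x_0)$. Moreover:*

*(i) every trial with $\widehat\mu\ge T$ has $\widehat r\ge\upsilon_2$, and*

$$\sum_k\frac{\|g_k\|^2}{L_0^2+\widehat\mu_k}\le B:=\frac{2\psi_0}{\upsilon_1(1-\theta_{\max})}; \tag{13}$$

*(ii) $\lambda_k\nu_k\le\tau$, and hence $\widehat\mu_k\le\tau\mu_k/\nu_k$.*

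*Proof.* Suppose that $\psi_k\le D_k\le\psi_0$. If $\widehat r<\upsilon_2$, then (12) gives $\psi(x_k+d)>\psi_k-\upsilon_2\Delta$. Lemma 2.1 with $\alpha=1$ and $\sigma=\upsilon_2$ then gives $\widehat\mu<T$. Since $\mu_k>0$, the inner loop is finite. By (12) and (7), the accepted step satisfies

$$D_k-\psi_{k+1}\ge\frac{\upsilon_1\|g_k\|^2}{2(L_0^2+\widehat\mu_k)}.$$

Lemma 2.2 continues the induction and proves Assertion (i).

For Assertion (ii), note that $h$ and $\nabla\psi$ are Lipschitz continuous on $\mathcal L(x_0)$ with constants $L_0$ and $M$, by (6). Also, $\|d_k\|\le\|g_k\|/\widehat\mu_k\le L_0\|h_k\|/\widehat\mu_k$. In one step, $\|h_k\|$ and $\|g_k\|$ thus grow by a factor of at most $1+M/\widehat\mu_k$, so

$$\nu_{k+1}\le(1+M/\widehat\mu_k)^\eta\,\nu_k.$$

An iteration containing a rejection ends with $\lambda_k\nu_k\le\widehat\mu_k<\rho_1T$, by Assertion (i). If iteration $0$ contains none, then $\lambda_0\nu_0\le\overline\mu$. If iteration $k+1$ contains none, there are two cases:

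- If $\widehat\mu_k\ge T$, then $\lambda_{k+1}=\rho_2\lambda_k$, and the choice of $T$ gives $\lambda_{k+1}\nu_{k+1}\le\lambda_k\nu_k$.
- If $\widehat\mu_k<T$, then $\lambda_{k+1}\nu_k\le\lambda_k\nu_k<T$, so $\lambda_{k+1}\nu_{k+1}\le(1+M/\mu_{\min})^\eta T$.

By induction, $\lambda_k\nu_k\le\tau$. The bound on $\widehat\mu_k$ follows since $\mu_{\min}\le\tau$ and $\nu_k\le\mu_k$. ∎

Global convergence is now immediate.

**Theorem 3.2.** *Either LMTR stops at a stationary point, or $\lim D_k=\lim\psi_k$ and $g_k\to0$, so that every accumulation point is stationary.*

*Proof.* Lemma 2.2 gives the common limit. By Proposition 3.1 (ii) and (8), $\widehat\mu_k\le\tau\overline\mu/(\gamma\|g_k\|^\eta)$. The terms of (13) can therefore tend to zero only if $g_k\to0$. ∎

For the complexity, observe that $\mu_k\le\Gamma\nu_k$ in two situations:

- if $\xi_{\min}>0$, with $\Gamma:=(\xi_{\max}+\omega_{\max}L_0^\eta)/\xi_{\min}$;
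- if $\xi_{\max}=0$, with $\Gamma:=\omega_{\max}/\omega_{\min}$.

**Theorem 3.3.** *For LMTR, the following assertions hold:*

*(i) if $\xi_{\min}>0$ or $\xi_{\max}=0$, then $N_i(\varepsilon)\le B(L_0^2+\Gamma\tau)\,\varepsilon^{-2}$;*

*(ii) in every case, $N_i(\varepsilon)=\mathcal O(\varepsilon^{-2}\log\varepsilon^{-1})$;*

*(iii) if $N:=N_i(\varepsilon)\ge1$, then*

$$N_f(\varepsilon)\le N+\frac{N\log(1/\rho_2)+\log\big(\tau/(\gamma\varepsilon^\eta)\big)}{\log\rho_1}.$$

*Thus $N_f(\varepsilon)$ obeys the same orders as in (i) and (ii). All constants depend only on $L$, $L_0$, $\psi_0$ and the parameters of the method.*

*Proof.* Assertion (i) follows from (13) and $\widehat\mu_k\le\Gamma\tau$.

For $k<N$, Proposition 3.1 (ii) and (8) give $\lambda_k\le\Lambda:=\tau/(\gamma\varepsilon^\eta)$. The first $N$ iterations contain $P=N_f(\varepsilon)-N$ rejections, so $\rho_1^P\rho_2^N\le\lambda_{N-1}\le\Lambda$. This is Assertion (iii).

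By (13), only $\mathcal O(\varepsilon^{-2})$ indices $k<N$ have $\widehat\mu_k\le\rho_1T$. Every other iteration has no rejection and multiplies $\lambda$ by $\rho_2$. If $j,\dots,j+i<N$ are all of this second kind, then

$$\rho_1T<\lambda_{j+i}\,\mu_{j+i}\le\rho_2^{\,i}\Lambda\overline\mu.$$

Such runs therefore have length $\mathcal O(\log\varepsilon^{-1})$, which proves Assertion (ii). ∎

This completes the proof of the main result. We add the local rates under the Łojasiewicz gradient inequality.

**Theorem 3.4.** *Let LMTR generate an infinite sequence converging to $x^*\in\Omega$, where (A1) holds. Suppose that $\psi(x)^\theta\le\kappa\|\nabla\psi(x)\|$ for all $x\notin\Omega$ near $x^*$, with $\kappa>0$ and $\theta\in[0,1[$. Then only finitely many trials are rejected, and:*

*(i) $\theta\neq0$, i.e., for $\theta=0$ convergence to $x^*$ can only be finite;*

*(ii) if $\theta\le\frac12$, then $\psi_k$ and $\operatorname{dist}(x_k,\Omega)$ tend to zero at a geometric rate;*

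*(iii) if $\theta>\frac12$, then $\psi_k=\mathcal O\big(k^{-\frac1{2\theta-1}}\big)$ and $\operatorname{dist}(x_k,\Omega)=\mathcal O\big(k^{-\frac{\delta}{2(2\theta-1)}}\big)$.*

*Proof.* Every trial $d$ at $x_k$ satisfies $\|d\|\le L_0\|h_k\|/\mu_{\min}\to0$ and $\|h_k+\nabla h(x_k)^Td\|\le\|h_k\|$. By (A3),

$$\psi(x_k+d)-q_k(d)\le\Big(\tfrac L2\|h_k\|+\tfrac{L^2}8\|d\|^2\Big)\|d\|^2=o(\|d\|^2),$$

whereas $q_k(0)-q_k(d)\ge\frac12\mu_{\min}\|d\|^2$ by (12). For large $k$, the first trial thus achieves $\psi_k-\psi(x_k+d)\ge\upsilon_2(q_k(0)-q_k(d))$. It is accepted, $\lambda_k\to0$, and eventually $\widehat\mu_k=\mu_{\min}$. Then (7), (12) and the Łojasiewicz inequality give, for some $c>0$,

$$\psi_k-\psi_{k+1}\ge c\,\psi_k^{2\theta}.$$

This is impossible for $\theta=0$. For $\theta\le\frac12$, it gives $\psi_{k+1}\le(1-c)\psi_k$ once $\psi_k\le1$. For $\theta>\frac12$, the convexity of $t\mapsto t^{1-2\theta}$ gives $\psi_{k+1}^{1-2\theta}-\psi_k^{1-2\theta}\ge(2\theta-1)c$, which we sum. The rates for the distance follow from (2). ∎

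## 4 Necessity of the restrictions

The following examples are not needed for the proofs. All satisfy (A1)–(A3) with $\delta=1$.

The first concerns the constant in [2, Theorem 3.3]. That constant is independent of the weights in (4), because [2, (44)] uses $\mu_{\min}$ where an upper bound on $\widehat\mu_k$ is required.

**Example 4.1.** Take $h(x)=x$, $x_0=1$, $\eta=1$, $\omega_k=0$ and $\xi_k=\xi$. The model $q_k$ is exact, so LMTR has $\lambda_k=\rho_2^k$ and

$$0<x_k-x_{k+1}=\frac{x_k}{1+\widehat\mu_k}\le\frac1{\xi\rho_2^k}.$$

Hence $N_i(\frac12)\to\infty$ as $\xi\to\infty$, while the printed bound stays fixed.

The next example shows that the logarithm in Theorem 3.3 (ii) cannot be removed.

**Example 4.2.** Run LMTR from $x_0=0$ with $\eta=1$, $\omega_k=1$, $\xi_k\in\{0,1\}$, $\theta_k=0$, $\mu_{\min}=6$, $\upsilon_1=0.95$ and $\rho_2=\frac12$. Let $\varepsilon\le0.1$, and let $w$ be $2$-periodic with $w(z)=3-|z|$ on $[-1,1]$. Define

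$$\psi(x):=1-\varepsilon^2\int_0^{x/\varepsilon}w(z)\,dz\quad\text{on }[0,b],\quad\text{where }\psi(b)=\tfrac12.$$

Set $h:=\sqrt{2\psi}$ on $[0,b]$ and continue it by its tangent lines. Then $|h'|\le3\varepsilon$, and we may take $L=2$ and $L_0=\psi_0=1$. On $[0,b]$ we have $h\ge1$ and $2\varepsilon\le|\psi'|\le3\varepsilon$. This interval contains $\lfloor1/(10\varepsilon^2)\rfloor$ full periods.

In the variable $z=x/\varepsilon$, a trial step is $w(z)/(h'^2+\widehat\mu)\in\,]0,\frac12]$. The first iterate $x_k$ in a period $[2j,2j+2[$ therefore has $z\le2j+\frac12$. Choose $\xi_k=0$ at this iterate, and $\xi=1$ at the other iterates of the period.

A trial from $x_k$ with $\widehat\mu=6$ stays where $w'=-1$, and its ratio is

$$\widehat r=\frac{5.5+h'(x_k)^2}{6+h'(x_k)^2/2}<0.95.$$

The accepted trial thus has $\lambda_k\mu_k>6$, which forces $\lambda_k>2/\varepsilon$. The $i$th subsequent iterate in the period has $\mu_{k+i}\ge1$ and $\lambda_{k+i}\ge2^{1-i}/\varepsilon$, so its step is at most $3\varepsilon\,2^{i-1}$. Crossing $[2j+1,2j+2]$ takes at least $\log_2(1/(3\varepsilon))$ such steps. Hence

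$$N_i(\varepsilon)\ge\Big\lfloor\frac1{10\varepsilon^2}\Big\rfloor\log_2\frac1{3\varepsilon}.$$

The last example shows that $\xi_{\min}>0$ cannot be dropped from Theorem 2.5 (a).

**Example 4.3.** Run LMLS with $\eta\in\,]2,3[$, $\xi_k=\theta_k=0$, $\omega_k\in[\frac1{64},1]$, $\overline\alpha=1$ and $\rho=\sigma=\frac12$. Take $\varepsilon$ small, with $\alpha_*:=\varepsilon^\eta$ a power of $\frac12$. Set $z_0:=\varepsilon\sqrt{\alpha_*/2}$ and $\mu:=\alpha_*/2-z_0^2$.

Let $h(y,z):=(y,u(z))$, where $u$ is even, $|u'|\le2$ and $u'$ is $1$-Lipschitz. Require that $u(z)=1+\frac12(z^2-z_0^2)$ for $|z|\le2$ and $u\ge2$ for $2\le|z|\le1/\varepsilon$. Further out, let $u$ decrease through zero with constant slope. Start at $(1.7\varepsilon,z_0)$, so that we may take $L=1$, $L_0=2$, and $\psi_0\le1$.

Suppose that $x_k=(y,\pm z_0)$ with $1.5\varepsilon\le y\le1.7\varepsilon$. Then $\varepsilon<\|g_k\|\le2\varepsilon$, and we can choose $\omega_k$ so that $\mu_k=\mu$. We obtain $\Delta_k=X+\varepsilon^2$, where $X:=y^2/(1+\mu)\in\,]2\varepsilon^2,3\varepsilon^2[$. The step-size $\alpha=t\alpha_*\le1$ sends $z$ to $(1-2t)z$, which has modulus below $1/\varepsilon$. It lowers $\frac12y^2$ by at most $\alpha X$.

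- For $t\ge2$, it raises $\frac12u^2$ by at least $\alpha\varepsilon^2$. It is rejected, since $X-\varepsilon^2<\frac12\Delta_k$.
- For $t=1$, it leaves $u$ unchanged and lowers $\frac12y^2$ by at least $\frac34\alpha X\ge\frac12\alpha\Delta_k$. It is accepted.

Thus $z$ changes sign and $y$ is multiplied by a factor in $[1-\varepsilon^\eta,1[$. Hence $N_i(\varepsilon)\ge c\,\varepsilon^{-\eta}$ for an absolute constant $c>0$.

## 5 Conclusion and further research

The global convergence and complexity of LMLS and LMTR follow from one estimate for a rejected Armijo step, a telescoping sum, and a bound on $\lambda_k\nu_k$. Hölder metric subregularity is not needed for these results. It enters only in the local rates and in Theorem 2.5 (b).

For LMLS outside the hypotheses of Theorem 2.5, we have proved the bound stated in [2], but not a version with a constant independent of $\varepsilon$. Example 4.3 shows that a uniform bound of this kind can fail. We leave open the exact worst-case order when $\xi_{\min}=0$, and when $\eta\ge3$ without subregularity at every zero.
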